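# Deciding Which Regular Fairness Notions Guarantee Consensus under Bounded Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In averaging models of opinion dynamics, consensus depends on the order in which agents interact. Aranda, Betancourt, Díaz and Valencia showed that strong fairness does not guarantee it, and identified fairness notions that do. We give a necessary and sufficient condition that covers *every ω-regular fairness notion*, and we show that it is decidable. The setting is a finite community with *bounded dynamic influence*: weights may change arbitrarily between steps, but those in use, including self-weights, stay above some unspecified positive constant. Given a Büchi automaton, our algorithm decides whether every accepted schedule leads to consensus for all such weights and all initial opinions. It runs in exponential time, and in polynomial time for a fixed number of agents. It extends to automata with bounded counters, which express notions such as bounded fairness. The same method decides whether an automaton can be given value 1 by choosing its transition probabilities anew at each step, with fixed supports and some positive lower bound. When the probabilities are chosen only once, that problem is known to be undecidable.

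**Keywords:** Social networks, fairness, consensus, stochastic matrices, decidability

## 1 Introduction

In the DeGroot model [6] and its descendants, agents repeatedly replace their opinions with weighted averages of the opinions they hear. The central question is whether they converge to *consensus*. When interactions are asynchronous, the answer depends on the schedule as well as on the network.

Aranda et al. [2] treat this as a question about *fairness*. They show that consensus can fail on a strongly connected graph even if every edge is used infinitely often. They then prove that certain stronger notions guarantee it, even when influence varies within a closed subinterval of $(0,1)$. Classical theorems based on bounded delays or reciprocity [15, 13] have the same form: each treats one class of schedules by its own argument.

Behind these results lies a general question: *which fairness notions guarantee consensus?* We answer it, under bounded dynamic influence, for all notions that a finite automaton can express. We define a finite combinatorial object, called a *split*, and prove that consensus is guaranteed exactly when no split exists. For $n$ agents and an automaton $\mathcal A$, this can be checked in time $|\mathcal A|^{O(1)}2^{O(n^2)}$. We assume neither reciprocity nor a bound on delays, and any number of agents may update at once.

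One might expect this problem to be undecidable. Preventing consensus means making the influence between two groups arbitrarily small, which resembles the *value 1 problem* for probabilistic automata. That problem is undecidable [9], even if one only asks whether some fixed choice of the probabilities gives value 1 [7]. The difficulty is that two vanishing influences can compete over exponentially many rounds. We show that, when weights may vary over time, five rules account for all such competitions.

**Organization.** Section 2 defines the model. Section 3 recalls stabilization and explains why it is insufficient. Section 4 presents the rules and the consensus theorem, and Section 5 adds unspecified bounds on delays. Section 6 discusses related work. Complete proofs are in the appendices.

## 2 The Model

### 2.1 Actions and Bounded Influence

Let $A$ be a set of $n$ agents and $\Sigma$ a finite set of *actions*. Each action $a$ has a reflexive relation $R_a\subseteq A^2$, where $(j,i)\in R_a$ means that $j$ listens to $i$. An *$\varepsilon$-matrix* for a relation $R$ is a row-stochastic matrix with support exactly $R$ and all positive entries at least $\varepsilon$.

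**Definition 1 (Runs).** A *run with bounded influence* on $a_0a_1\ldots\in\Sigma^\omega$ is a sequence of opinion states $B_t\in[0,1]^A$ such that $B_{t+1}=M_tB_t$. Here $M_t$ is an $\varepsilon$-matrix for $R_{a_t}$, and $\varepsilon>0$ may depend on the run but not on $t$.

The model of [2] has one action for each edge $(i,j)$ of an influence graph. Its relation is the identity together with $(j,i)$.

**Remark 2.** In [2], dynamic influence is a function of the edge and the current opinion state. This gives the same consensus guarantees as Def. 1. Indeed, a run without consensus keeps that property if its weights are perturbed by a small enough total amount. Whenever the two interacting agents disagree, perturb the weight so that the next state is new. Each state is then left at most once, so the weights that matter define a function of the state.

### 2.2 Fairness and Consensus

**Definition 3 (Guaranteeing consensus).** A run *converges to consensus* if all coordinates of $B_t$ tend to the same limit. A *fairness notion* is a set $\mathcal F\subseteq\Sigma^\omega$. It *guarantees consensus* if every run with bounded influence on a word of $\mathcal F$ converges to consensus. It is *regular* if a nondeterministic Büchi automaton accepts it.

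Strong fairness is regular, as are the $k$-fairness and $(m,k)$-fairness of [2] for finite $m,k$. So are all temporal-logic (LTL) properties of schedules and the strongly fair behaviors of any finite-state scheduler.

## 3 Patterns and Stabilization

A *pattern* on a finite set $V$ is a relation in which every state has a successor. We write $R(X)$ for the image of $X$, and $RS$ for "$R$, then $S$".

**Definition 4 (Pattern system).** A *pattern system* consists of a set $V$ of $d$ *states* and a finite directed multigraph whose arcs are labeled by patterns on $V$. Its vertices are called *nodes*. An *$\varepsilon$-product* is a product of $\varepsilon$-matrices for the labels along a nonempty path.

Every pattern, matrix and trail below carries a source node and a target node, which we usually omit. Products are formed only when the nodes match. In particular, an idempotent has equal source and target.

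Let $e$ be an idempotent pattern. A state $x$ is *recurrent* if $(x,y)\in e$ implies $(y,x)\in e$, and then $e(x)$ is its *class*. The *stabilization* of $e$ is
$$e^\sharp=\{(x,y)\in e: y\text{ is recurrent}\}.$$
It describes the effect of repeating $e$ many times. We call $e$ *stable* if $e=e^\sharp$.

Products and stabilizations generate the *Markov monoid* of [8]. They explain the counter-example to strong fairness in [2], where one edge is repeated until an agent has almost copied another. However, they miss some limits, as an example adapted from [9] shows.

**Example 5 (Competing influences).** Take states $r,s,s',g,g'$ and two labels at one node:

- $x$ sends $r$ to $\{s,s'\}$, $s$ to $g$, and $s'$ to $g'$;
- $y$ sends $s$ to $\{s,r\}$ and $s'$ to $\{s',r\}$.

Unmentioned states stay fixed. Products and stabilizations preserve the symmetry exchanging $(s,g)$ with $(s',g')$, so they never produce $R(r)=\{g\}$. Now give the $y$-loops at $s$ and $s'$ weights $3/4$ and $1/4$. Then $(xy^\ell)^{2^\ell}$ takes $r$ to $g$ with probability tending to one.

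## 4 A Calculus of Limit Patterns

We need to record that a small probability can be made much larger than the errors that accompany it.

**Definition 6 (Trails and ladders).** A *trail* from state $v$ to state $w$ is a tuple $(L,S,G,F)$ of two patterns and two sets of states, with $L\subseteq S$, $w\in G\subseteq F$ and $S(v)\subseteq F$. Trails from $v$ to $u$ and from $u$ to $w$ have the product
$$\big(L_1L_2,\ S_1S_2,\ L_2(G_1)\cup G_2,\ S_2(F_1)\cup F_2\big).$$
A *ladder* from $v$ to $w$ consists of trails $\pi$ from $v$ to some state $a$, $\tau$ from $a$ to $a$, and $\sigma$ from $a$ to $w$, such that $\pi\tau\tau\sigma$ is defined. With $S^*=\bigcup_{i\ge0}S_\tau^iS_\sigma$, its data are
$$L=L_\pi S^*,\qquad N=(L_\tau S^*)(G_\pi\cup G_\tau),$$
$$G=L_\sigma(G_\tau)\cup G_\sigma,\qquad F=S^*(F_\tau)\cup F_\sigma .$$

Intuitively, a trail describes two ways of steering a random walker along the same path. A *passive* walker moves along $S$, and follows $L$ up to a tiny error. A *marked* walker starts at $v$ and ends in $F$, and up to a tiny error it ends in $G$. It reaches $w$ with a probability far larger than these errors.

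A ladder stands for $\pi\tau\cdots\tau\sigma$, with each copy of $\tau$ performed much more precisely than the next. A marked walker that falls off early lands in $N$. If that is harmless, it can try again until it succeeds.

**Definition 7 (Derivability).** The *derivable* patterns and trails are generated by the following rules.

- **(R1)** Labels are derivable. So are products of derivable patterns and stabilizations of derivable idempotents.
- **(R2)** A derivable $R$ with $(v,w)\in R$ gives the trail $(R,R,R(v),R(v))$ from $v$ to $w$. A derivable idempotent $e$ with $(a,a)\in e$ also gives the *loop trail* $(e^\sharp,e,e(a),e(a))$ from $a$ to $a$.
- **(R3)** Products of derivable trails are derivable.
- **(R4)** Let $e$ be derivable and stable, with $v,w$ recurrent. Suppose that a ladder of derivable trails from $v$ to $w$, starting and ending at the node of $e$, has $eL\subseteq e$ and $N\subseteq e(v)$. Then $(e,\,e,\,e(\{v\}\cup G),\,e(\{v\}\cup F))$ is a derivable trail from $v$ to $w$.
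- **(R5)** A derivable trail from $v$ gives the pattern $S\cup(\{v\}\times F)$.

From now on, all trails and ladders are derivable.

**Example 8.** In Ex. 5, let $e=xy^\sharp$ and let $\tau$ be the loop trail of $y$ at $s$. Let $\pi$ be the trail of $x$ from $r$ to $s$, followed by $\tau$. Let $\sigma$ be the trail of $e$ from $s$ to $g$. This ladder has $L=e$, $N=\{r\}$ and $F=\{r,g\}$. Rules (R4) and (R5) give $e\cup\{(r,g)\}$, whose stabilization sends $r$ to $\{g\}$.

No further rules are needed.

**Theorem 9 (Limit patterns).** *In every pattern system, and between any two nodes:*

1. *For each fixed $\varepsilon>0$, every limit of $\varepsilon$-products has derivable support.*
2. *If $R$ is derivable and $R(X)\subseteq X'$, then for some $\varepsilon>0$ there are $\varepsilon$-products $P_k$ with $P_k(x,X')\to1$ for all $x\in X$.*

The proof is in Appendix A. For the first part, we induct downward on the rank of products. The main case is a long product whose factors all lie near one idempotent matrix. A walker then rests in the recurrent classes and occasionally passes between them. We select a typical passage for each change of class. If its probability is negligible but many such passages add up, it supplies the ladder for (R4).

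### 4.1 Consensus Theorem

Let $\mathcal A$ be a Büchi automaton over $\Sigma$, with unreachable states removed. We build a pattern system that traces opinions backward in time while dividing the agents into two sides.

Its states are $A\cup\{\bot\}$. Its nodes are pairs $(q,U)$, with $q$ a state of $\mathcal A$ and $U\subseteq A$. For each transition $q\xrightarrow{a}q'$ and all $U,U'$, there is an arc from $(q',U')$ to $(q,U)$. Its label contains $(\bot,\bot)$ and, for each $(j,i)\in R_a$:

- the pair $(j,i)$, if $j\in U'\Leftrightarrow i\in U$;
- the pair $(j,\bot)$, otherwise.

**Definition 10 (Split).** A *split* is a derivable pattern $R$ from a node $(q,U)$ to itself, with $q$ accepting, together with a set $D\subseteq A$ that meets both $U$ and $A\setminus U$ and satisfies $R(D)\subseteq D$.

**Theorem 11 (Consensus under regular fairness).** *The fairness notion accepted by $\mathcal A$ guarantees consensus under bounded influence if and only if there is no split. This is decidable in time $|\mathcal A|^{O(1)}2^{O(n^2)}$.*

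Applying Th. 9 to a system with one node gives a second decision procedure.

**Corollary 12.** *Consider a nondeterministic finite automaton in which every state has a successor under every letter. It is decidable in exponential time whether, for some $\varepsilon>0$, the acceptance probability can be brought arbitrarily close to 1 by choosing a word and an $\varepsilon$-matrix for each of its positions.*

## 5 Unspecified Bounds on Delays

Bounded fairness asks that delays be bounded by *some* constant. Following [4], we express such notions by adding counters to a Büchi automaton. Each transition increments, resets or ignores each counter. A word is accepted if it has an accepting path on which all counters stay bounded.

Bounded fairness needs one counter per action. These automata also express the variant of $m$-bounded fairness whose windows have length at most $k$, rather than exactly $k$.

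**Theorem 13 (Consensus with unspecified bounds).** *For a Büchi automaton $\mathcal A$ with $c$ counters, it is decidable in time $|\mathcal A|^{O(1)}2^{O(n^2+c)}$ whether its language guarantees consensus under bounded influence.*

## 6 Conclusions and Related Work

We characterized the regular fairness notions that guarantee consensus under bounded dynamic influence, and showed that the characterization is decidable. The quantification over time-varying weights is essential to our proof. We do not decide consensus for one prescribed set of weights, and we leave the exact complexity open.

Our starting point is [2]. Its sufficient conditions were recently placed in a broader framework in [12]. That work gives exact criteria for individual runs, including a network form of Hajnal's weak ergodicity criterion. Those criteria refer to the numerical influence accumulated along the run.

The closest decision results concern unconstrained schedules. Blondel and Olshevsky [3] decide whether all products from a finite set of stochastic matrices lead to consensus. Charron-Bost, Függer and Nowak [5] characterize the sets of communication graphs that ensure consensus in any order. Under fairness, contraction can be delayed arbitrarily, so it no longer suffices to examine products of bounded length. For fixed matrices under ω-regular switching, [1] gives Lyapunov conditions for stability.

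Rule (R1) is the Markov monoid algorithm [8], which is complete for leaktight automata. The pair $(L,S)$ in a trail resembles the extended monoid of that paper. Our decomposition into nearly idempotent factors follows the idea of Simon's factorization forests [14]. To our knowledge, ladders, rule (R4) and the completeness theorem are new.

## A Proof of the Consensus Theorems

There are three steps: (1) derivable patterns can be realized, (2) limits have derivable support, and (3) splits correspond to runs without consensus. The lemmas are proved in Appendix B. Logarithms are in base 2.

**Step 1.** A random walk along a path labeled $R_1,\dots,R_T$ is *$\varepsilon$-controlled* if, given any history ending in $x$, step $t$ goes to each state of $R_t(x)$ with probability at least $\varepsilon$, and nowhere else.

Consider a finite list of distributions, each with a designated starting state. It is *$\varepsilon$-available* if it is a limit of lists of final distributions of $\varepsilon$-controlled walks, where the walks in each approximating list share a path. A matrix counts as the list of its rows.

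**Lemma 14 (Realization).** *Every derivable pattern is the support of an $\varepsilon$-available matrix for some $\varepsilon>0$.*

*Every derivable trail from $v$ to $w$ has a constant $\kappa$ with the following property. For every $K$ there is $\varepsilon>0$ such that, for every integer $\ell\ge1$, some matrix $M$ and some distribution $\mu$ starting from $v$ are jointly $\varepsilon$-available and satisfy*
$$\operatorname{supp}M=S,\qquad \operatorname{supp}\mu=F,\qquad \mu(w)\ge2^{-\kappa\ell},$$
$$\mu(V\setminus G)\le2^{-K\ell},\qquad M(x,V\setminus L(x))\le2^{-K\ell}\ \text{ for all }x.$$

Along a fixed path, backward induction gives $\varepsilon$-matrices that maximize the probability of ending in $X'$ among all $\varepsilon$-controlled walks, from all starting states at once. Thus Lem. 14 implies Th. 9(2).

**Step 2.** To avoid nested subsequences, we work in an ultrapower of the reals [10]. An element of ${}^*\mathcal K$ is represented by a sequence in $\mathcal K$. For a set $\mathcal K$ of stochastic matrices, the standard parts of such elements form the closure $\overline{\mathcal K}$.

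Call a nonnegative quantity *visible* if it is not infinitesimal, and let $[P]$ be the set of positions of the visible entries of $P$. For stochastic matrices, $[PP']=[P][P']$. Given $X_1,\dots,X_T$, put $P_{s,t}=X_{s+1}\cdots X_t$. Empty factors are omitted from compositions.

We write $x\lesssim y$ for $x\le Cy$, entrywise, where the real constant $C$ does not depend on the product under consideration. The norm is the maximum absolute row sum.

**Definition 15 (Moves).** A *move* $(P,v,w,g,\beta)$ consists of a nonnegative hyperreal matrix, two states, a *gain* $g$, and a nonnegative row vector $\beta$, its *profile*. It is *$(\alpha,C)$-certified* if $g\ge1/C$ and one of the following holds:

- $g$ is finite, and some trail from $v$ to $w$ has $g^\alpha P\ge1/C$ on $L$ and $P$ visible on $S$;
- $g$ is infinite, and some ladder from $v$ to $w$ has $g^\alpha P$ visible on $L$ and $\beta$ infinite on $N$.

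In both cases we also require $\beta\ge1/C$ on $G$ and $\beta$ visible on $F$. A family of moves is *certified* if for each real $\alpha\in(0,1/4]$, one real $C$ works for the whole family.

Certification survives replacing $P$ or $\beta$ by an upper bound up to a constant. It also survives replacing $g$ by any $g'$ with $g^{1/4}\lesssim g'\lesssim g$.

**Definition 16 (Tameness).** A set $\mathcal K$ of real stochastic matrices is *tame* if:

- $[P]$ is derivable for all $P\in{}^*\mathcal K$;
- the moves $(P,v,w,1/\gamma,P(v,\cdot)/\gamma)$, for $P\in{}^*\mathcal K$ and $\gamma=P(v,w)>0$, are certified.

By (R2), the $\varepsilon$-matrices of the labels form a tame set, as does any single matrix with derivable support. Subsets and finite unions of tame sets are tame.

Tame sets allow *rounding*. For each $c>0$ there is $\delta>0$ such that, for every $X\in\overline{\mathcal K}$, some matrix of $\overline{\mathcal K}$ has a derivable support $R$ with $\{X\ge c\}\subseteq R\subseteq\{X\ge\delta\}$. This follows by compactness, since the support of a matrix works throughout a neighborhood of it.

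**Lemma 17 (Composition).** *If the moves $(P_1,v,u,g_1,\beta_1)$ and $(P_2,u,w,g_2,\beta_2)$ are certified, so are the moves*
$$(P_1P_2,\ v,\ w,\ g_1g_2,\ \beta_2+g_2^{1/2}\beta_1P_2).$$
*When $g_2$ is infinite, the first move need only have $g_1\gtrsim1$ and a trail with $g_1^\alpha P_1$ visible on $L$ and $\beta_1$ visible on $G$. The product of two tame sets is tame.*

**Lemma 18 (Unlikely routes).** *Let $\mathcal K$ be tame. Consider internal sequences $X_1,\dots,X_T$ in ${}^*\mathcal K$ and routes $a_0,\dots,a_T$ whose weights $\gamma_t=X_t(a_{t-1},a_t)$ are positive and satisfy $\gamma_t\gamma_{t+1}\le1/2$. Put*
$$g_t=\prod_{s>t}\gamma_s^{-1},\qquad \beta=\max_{1\le t\le T}g_{t-1}g_t^{-1/2}P_{t-1,T}(a_{t-1},\cdot).$$
*Then the moves $(P_{0,T},a_0,a_T,g_0,\beta)$ are certified.*

An idempotent stochastic matrix $E$ of rank $r$ has a stable support with $r$ classes, and its rows within each class are equal [11]. Let $\eta(E)$ be the smaller of $(8d)^{-8}$ and half the least positive entry of $E$.

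**Lemma 19 (Products near an idempotent).** *Let $\mathcal K$ be tame, and let $E$ be an idempotent stochastic matrix with derivable support. Consider products $X_1\cdots X_T$ of matrices of $\mathcal K$ that start and end at the node of $E$. Those with $\|P_{s,t}-E\|\le\eta(E)$ for all $s<t$ form a tame set.*

Let $\Delta_k(P)$ be the norm of the matrix of $k\times k$ minors of $P$, with $\Delta_{d+1}=0$. By Cauchy–Binet, $\Delta_k$ is submultiplicative. It vanishes exactly when the rank is below $k$. On stochastic matrices it is at most 1, with equality if $k$ rows have disjoint supports.

Fix $\varepsilon>0$. Let $\mathcal P$ be the set of $\varepsilon$-products, and put $\mathcal P(k,\delta)=\{P\in\mathcal P:\Delta_k(P)\ge\delta\}$.

**Lemma 20 (Idempotents).** *If $\mathcal P(r+1,1/2)$ is tame, every idempotent of rank $r$ in $\overline{\mathcal P}$ has derivable support.*

**Lemma 21 (All products).** *Every set $\mathcal P(r,\delta)$ with $\delta>0$ is tame.*

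Since $\mathcal P=\mathcal P(1,1)$, this proves Th. 9(1).

**Step 3.** *Proof of Th. 11.* Suppose that a run on an accepted word does not converge to consensus. Its maximum and minimum opinions are monotone and have different limits. Rescale so that these limits are 1 and 0, and put $U_t=\{i:B_t(i)>1/2\}$.

Choose times $t_1<t_2<\cdots$ at which an accepting path visits one accepting state $q$, the set $U_t$ equals a fixed $U$, and $B_{t_k}\to B$. Then $D=\{i:B(i)\in\{0,1\}\}$ meets both $U$ and its complement.

Start a walker at $j\in D$ at time $t_{k+1}$ and move it backward to time $t_k$ using the matrices $M_t$. The opinion at its position is a martingale in $[-o(1),1+o(1)]$ that starts within $o(1)$ of 0 or 1. By the maximal inequality, it stays within $o(1)$ of that value with probability $1-o(1)$. In that event it never changes side and ends in $D$. Redirecting changes of side to $\bot$ gives $\varepsilon$-products from $(q,U)$ to itself. By Th. 9(1), the support of any limit point forms a split with $D$.

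Conversely, take a split. Th. 9(2) gives $\varepsilon$-products along cycles at $(q,U)$, the $k$-th of which leaves $D$ with probability at most $2^{-k-2}$. Divide each weight on $\bot$ equally among the agents it replaced, and perform these cycles successively in forward time. Starting from the indicator $\mathbf 1_U$, after every cycle the agents of $D\cap U$ have opinions at least $3/4$, and those of $D\setminus U$ at most $1/4$.

Precede the cycles by a word leading to $q$, with all self-weights above $1/2$. Its matrix $M$ is invertible. For small $\theta>0$, the initial state $\frac12\mathbf 1+\theta M^{-1}\mathbf 1_U$ gives a run without consensus.

Finally, there are $|\mathcal A|^{O(1)}2^{O(n^2)}$ patterns and trails, and each rule has at most four premises. Saturation gives the time bound. ∎

*Proof of Th. 13.* Order the counter operations as *ignore* < *increment* < *reset*. The *effect* of a path is its maximum operation on each counter. Annotate each derived object with the maximum of the effects of its premises. Call an effect *repeatable* if no coordinate is *increment*.

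Restrict the calculus by requiring repeatable effects for stabilized idempotents, loop trails, the trail $\tau$ and the conclusion in (R4), and the final split. Saturation takes the stated time. We claim that consensus can fail exactly when a restricted split exists.

If it can fail, it does so for some ordinary automaton $\mathcal A_k$ that stores counter values up to $k$. That automaton has a split. Each derived object has the endpoints and effect of an actual path, and every cycle of $\mathcal A_k$ has a repeatable effect. Forgetting the counter values therefore gives a restricted split.

Conversely, the proofs of Lem. 14 and Th. 11 build paths by concatenation. They concatenate unboundedly many paths only where we required a repeatable effect. There, each counter is either ignored or reset in every piece. By induction, the number of increments without an intervening reset is bounded, so the resulting word is accepted. ∎

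## B Proofs

### Proof of Lemma 14

Available lists are closed under limits and under mixing distributions with the same starting state. They can also be concatenated, with the walker choosing its next distribution according to its past.

They can be *reweighted* as well. Multiply the law of an $\varepsilon$-controlled walk by a function of its endpoint with values in $[1,\Theta]$, and normalize. The result is $\varepsilon/\Theta$-controlled. Hence, if one matrix with support $R$ is available, any finite list of stochastic matrices with support $R$ is available for some $\varepsilon$.

We induct on the derivation.

**(R1)** Labels and products are immediate. If $M$ has idempotent support $e$, then $\lim M^k$ has support $e^\sharp$.

**(R2)** For the first trail, take a fixed available matrix and its row $v$. For the loop trail, take matrices $M_0,M_1$ with support $e$. Let $M_0$ give the recurrent states mass at least $1-2^{-K}$ in each row, and let $M_1$ have uniform rows. Use $M=M_0^\ell$ and $\mu=M_1^\ell(a,\cdot)$.

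**(R3)** Take $M=M_1M_2$. The marked walker follows $\mu_1$, and then $\mu_2$ if it is at the junction $u$, or $M_2$ otherwise. Errors add, as do the constants $\kappa$. The support is correct because $S_2(u)\subseteq F_2$.

**(R5)** Replace row $v$ of $M$ by $\mu$.

**(R4)** Let $\kappa$ work for $\pi,\tau,\sigma$, and take $K$ with $K'=K-4\kappa\ge2$. Write $\tau[\ell]$ for a realization with parameter $\ell$, and put $\ell_i=2^i\ell$. Let $E$ have support $e$ and uniform rows. A *round* is
$$E\ \ \pi[\ell_m]\ \ \tau[\ell_m]\ \tau[\ell_{m-1}]\cdots\tau[\ell_1]\ \ \sigma[\ell_1].$$
One $\varepsilon$ serves for all $m$ and $\ell$. We fix $\ell$ and let $m\to\infty$.

A passive walker uses the matrices $M$. Since $eL\subseteq e$, it leaves the class reached after $E$ with probability at most $2^{-K\ell_m}$ per round.

A walker at $v$ after $E$ may instead make an *attempt*. It uses the marked distributions as long as each factor ends at the ladder state $a$, and is passive for the rest of the round otherwise. Let $q_i$ be the probability that it is still marked at the start of $\tau[\ell_i]$, and put $q=q_1$. Then
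$$q_i\le 2^{2\kappa\ell_i}q,\qquad q\ge2^{-3\kappa\ell_m}.$$
In particular, $2^{-K\ell_m}=o(q)$.

The attempt *succeeds* if the walker is marked at the start of $\tau[\ell_1]$. An unsuccessful attempt ending outside $N$ is an *accident*. After falling off, the walker ends in $N$ unless it violates $G$ in that factor or $L$ in the next. So accidents from $\pi$ have probability $o(q)$. The other accidents end in $F$ and have total probability at most
$$\sum_{i\ge2}2q_i2^{-K\ell_{i-1}}\le q\,2^{-K'\ell}.$$

A success ends in $F$. Conditionally, it ends at $w$ with probability at least $2^{-4\kappa\ell}$, and outside $G$ with probability at most $2\cdot2^{-2K\ell}$. Moreover, each $y\in F$ lies in the marked support of $\tau^i\sigma$ for some fixed $i\ge1$. As $q_i\ge q$, an attempt ends at $y$ with probability at least $q$ times a positive constant independent of $m$.

Perform $\lceil1/q\rceil$ rounds and a final $E$. An *active* walker starts at $v$, attempts whenever possible, and becomes permanently passive after its first success or accident. All other attempts end in $N\subseteq e(v)$. Errors in passive rounds have total probability $o(1)$.

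For large $m$, the expected number of attempts lies between $1/(4dq)$ and $2/q$. For the lower bound, suppose first that the walker stops with probability at least $1/2$. The bound then holds because each attempt stops it with probability at most $2q$. Otherwise, it attempts in every round with probability at least $(1/2-o(1))/d$.

Pass to a convergent subsequence. The passive matrix $M$ has support $e$. The active distribution:

- is supported in $e(\{v\}\cup F)$ and is positive on $e(F\setminus e(v))$;
- gives $w$ mass at least $2^{-4\kappa\ell}/(4d^2)$;
- has mass at most $6\cdot2^{-K'\ell}$ outside $e(\{v\}\cup G)$.

Let $\mu$ be its average with $M(v,\cdot)$. Since $K'$ is arbitrary, this realizes the new trail. ∎

### Proof of Lemma 17

If both gains are finite, multiply the trails. On $L_2(G_1)$, the new profile is at least $g_2^{1/2-\alpha}/C^2\gtrsim1$. The other conditions follow by multiplication. Those on $S$ and $F$ use only the corresponding conditions for the factors.

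If only $g_1$ is infinite, multiply the last trail of its ladder by the second trail. The new data are
$$L_1S_2,\qquad S_2(N_1),\qquad L_2(G_1)\cup G_2,\qquad S_2(F_1)\cup F_2.$$
The same estimate applies, and $P_2$ is visible on $S_2$.

If $g_2$ is infinite, first note that a certified first move has a trail as described in the lemma. For a ladder, take $\pi\tau\sigma$, whose $L$ lies in $L_1$ and whose $G$ lies in $N_1\cup G_1$. Prepend such a trail $(L',S',G',F')$ to the first trail of the second ladder. This replaces $L_2$ by $L'L_2$ and leaves $G_2,F_2$ unchanged. It adds to $N_2$ only states of $L_2(G')$, where the profile is at least a visible multiple of $g_2^{1/2-\alpha}$.

For tame sets, choose $u$ with $P_1(v,u)P_2(u,w)\ge(P_1P_2)(v,w)/d$ and compose. ∎

### Proof of Lemma 18

Let $\beta'$ be the profile of any subroute ending at time $t$. The definitions give, for every state $u$,
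$$\beta\ge g_t^{1/2}P_{t,T}(a_t,\cdot),\qquad \beta\ge g_t^{1/2}\beta'(u)P_{t,T}(u,\cdot).\tag{1}$$
Also, $\beta$ dominates the profile of every suffix. So cutting a route in two and applying Lem. 17 yields a profile $\lesssim\beta$.

**Real matrices.** We first show that for each $\alpha$ there is $C$ such that every finite route as in the statement, through matrices of $\overline{\mathcal K}$, has a trail with
$$S\cup(\{a_0\}\times F)\subseteq\operatorname{supp}P_{0,T},\quad g_0^\alpha P_{0,T}\ge1/C\text{ on }L,\quad\beta\ge1/C\text{ on }G.\tag{2}$$
For $T=1$, this follows from tameness by taking standard parts. Let $2^c$, with $c\ge1$, be the resulting constant for exponent $\alpha/2$.

Let $h$ be a large constant, fixed below. Put $z_t=\log g_t$ and $y_t=-\log P_{t,T}$, entrywise. A trail from $a_t$ to $a_T$ is *admissible at $t$* if
$$S\cup(\{a_t\}\times F)\subseteq\operatorname{supp}P_{t,T}\quad\text{and}\quad\beta\ge2^{-2h}\text{ on }G.$$
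Let $H_t$ be the least value of $\max_Ly_t$ over admissible trails. At time $T$ we allow a formal identity trail, so $H_T=0$. Call $t$ *low* if $H_t\le\alpha z_t+h$. It suffices to show that every time is low.

If $t\ge1$ is low, prepend the trail of $X_t$ to an optimal trail. On the new elements of $G$ we have $\beta\ge g_t^{1/2}2^{-c-H_t}\ge2^{-2h}$. The result is therefore admissible, and $\phi_t=H_t-\alpha z_t/2$ satisfies
$$\phi_{t-1}\le\phi_t+c.$$

Suppose that $t^*$ is the largest time that is not low. Put $m=\lfloor(h+\alpha z_{t^*}/2)/c\rfloor-1$. For $1\le l\le m$, let the *record* $t_l$ be the largest time with $\phi_t\ge lc$. Then $\phi_{t_l}<(l+1)c$, so $t_1>\dots>t_m>t^*$. For $h\ge2c$,
$$m\ge h/c-2,\qquad z_{t^*}\le2cm/\alpha,\qquad H_{t_{l'}}-H_{t_l}\ge l'-l-1\quad(l<l').$$

We will choose integers $1=k_1<\dots<k_{2d^2+1}$. A record $t$ has *gap $i$* if no entry of $y_t-H_t$ has absolute value in $(k_i,k_{i+1}]$. As there are only $d^2$ entries, some $i$ is a gap of at least half the records. Color each of these records by its node, $a_t$, $\operatorname{supp}P_{t,T}$, and the relations
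$$Y=\{y_t\le H_t+k_i\},\qquad Y^-=\{y_t<H_t-k_i\}.$$
The number of colors has a bound $\chi$ that depends only on the system.

Divide the records into consecutive groups of size $b_i=8\chi(2k_i+4)$. If $m\ge8b_i$, at least $m/(8b_i)$ groups contain $b_i/8$ or more colored records. On one of these groups, $z_t$ varies by at most $u_i=16cb_i/\alpha$. That group contains two records $s<t$ of the same color with
$$H_s\ge H_t+2k_i+2.$$

Write $a=a_s=a_t$. We have $t-s\le2u_i+1$ and $P_{s,t}(a,a)\ge2^{-u_i}$. Round among products of at most $2u_i+1$ matrices. This gives a derivable $R\subseteq\{P_{s,t}\ge\delta_i\}$ containing $(a,a)$ and all entries at least $1/(2d)$, where $\delta_i$ is determined by $k_i$. We can thus fix $k_{i+1}>k_i+\log(1/\delta_i)$ recursively, and then take $h$ large compared with all these constants.

For $(x,x')\in R$ we have $y_s(x,w)\le y_t(x',w)+\log(1/\delta_i)$. The gaps at $s$ and $t$ therefore give
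$$RY\subseteq Y,\qquad RY^-\subseteq Y^-.$$
If $(x,w)\notin Y^-$, then $P_{s,T}(x,w)\le\frac14 2^{-H_t-k_i}$. So $P_{s,t}(x,\cdot)$ gives mass at most $1/4$ to $\{x':(x',w)\in Y\}$, and some $x'\in R(x)$ has $(x',w)\notin Y$.

Let $e$ be the idempotent power of $R$. If $x$ is recurrent for $e$, every $x'\in R(x)$ leads back to $x$ under a power of $R$. Hence $(x,w)\in Y$ implies $(x',w)\in Y$ for all such $x'$, and so $(x,w)\in Y^-$. It follows that $e^\sharp Y\subseteq Y^-$.

Prepend the loop trail of $e$ at $a$ to an optimal trail at $t$, whose $L$ lies in $Y$. The support condition holds at $s$, since $R$ preserves the common support of $P_{s,T}$ and $P_{t,T}$. A new element $w$ of $G$ has $(a,w)\in eY\subseteq Y$, so (1) gives $\beta(w)\ge2^{-h-k_i}\ge2^{-2h}$. The new trail is therefore admissible at $s$. But its first component lies in $Y^-$, contradicting the definition of $H_s$. This proves (2).

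**Hyperreal matrices.** If $g_0$ is finite, so is $T$, and we apply (2) to the standard parts. By (1), $\beta$ is visible on $F$.

Let $g_0$ be infinite. By transfer, (2) supplies a trail $\pi_t$ for each prefix $[0,t]$. If some $g_t$ is finite while $g_{t-1}$ is infinite, compose three pieces by Lem. 17: the trail $\pi_{t-1}$, the ladder that tameness gives for $X_t$, and the trail of the suffix.

Otherwise, $g_{T-i}$ is finite for every standard $i$. For $s<t$ among these times, let $\tau_{s,t}$ be the trail from the finite case. Ramsey's theorem gives infinitely many of them, $T>t_1>t_2>\cdots$, on which the node and
$$a_t=a,\quad[P_{t,T}]=R,\quad\pi_t=\pi,\quad\tau_{s,t}=\tau,\quad\tau_{t,T}=\sigma$$
are constant. Consider the ladder $(\pi,\tau,\sigma)$.

We have $S_\sigma\subseteq R$ and $S_\tau R\subseteq R$, so $S^*\subseteq R$. Hence $g_0^\alpha P_{0,T}$ is visible on $L$. Likewise $F\subseteq R(a)$, where $\beta$ is visible by (1). The bound on $G$ is that of the product $\tau\sigma$.

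Finally, let $u\in G_\pi\cup G_\tau$, $u'\in L_\tau(u)$ and $w\in R(u')$. For every $i\ge2$, (1) and (2) give
$$\beta(w)\gtrsim g_{t_i}^{1/2}P_{t_i,t_1}(u,u')P_{t_1,T}(u',w)\gtrsim g_{t_i}^{1/4}P_{t_1,T}(u',w).$$
The right side is unbounded in $i$, so $\beta$ is infinite on $N$. ∎

### Proof of Lemma 19

Add $E$ to $\mathcal K$. Let $e$ be its support, $Z_1,\dots,Z_r$ its classes, and $\eta=\eta(E)$. Fix an internal product $P=P_{0,T}$ as in the statement. Every nonempty factor is at least $E/2$. It sends mass at most $\eta$ to nonrecurrent states, and at most $\eta$ out of any class.

**Rests and arrivals.** Consider the walk from $v$ with transitions $X_t$ and laws $\mu_t=P_{0,t}(v,\cdot)$. A step is a *rest* in $Z_k$ if it starts and ends there. It is an *arrival* in $Z_k$ if, in addition, the preceding rest, if any, was in another class. Define:

- $f_t(k)$, the probability of an arrival in $Z_k$ at step $t$;
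- $\rho_t(x)$, the probability that step $t$ is a rest ending at $x$, with $\rho_0=\mu_0$;
- $Q_{s,t}$, the matrix of weights of rest-free routes from time $s$ to time $t$.

From any class, the probability of ever visiting another is at most $\eta/(1-\eta)\le1/2$. So the expected number of arrivals in $Z_k$ is at most twice the probability that there is one. This gives
$$\sum_{t\le s}f_t(k)\lesssim\rho_s(x)\qquad(x\in Z_k).\tag{3}$$
Let $\lambda_t$ be the sum of $f_t(k)$ over all classes and all starting states. Then $\sum_t\lambda_t\lesssim1$.

Given nonnegative row vectors $\nu_u$, called *sources*, put $m_t=\sum_{u\le t}\nu_uQ_{u,t}$. The sources $\rho_u$ give $m_t=\mu_t$. If $\nu_u\lesssim\rho_u$ for all $u$, and $\nu_u(Z_k)=0$ for $u\ge1$, then
$$m_t(Z_k)\lesssim f_{t+1}(k),\qquad(m_uP_{u,t}E)(Z_k)\lesssim\sum_{u<u'\le t+2}f_{u'}(k),\tag{4}$$
whenever these steps exist. Indeed, $m_u$ is dominated, up to a constant, by the mass of walkers whose last rest, if any, was outside $Z_k$. Also $E\le2X_{t+1}$, and a visit to $Z_k$ is followed by a rest with probability at least $1/2$.

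By using a walk started in $Z_j$, we also obtain (4), with $\lambda$ in place of $f(k)$, for sources at most $\mathbf 1_{Z_j}$ at positive times and $k\ne j$.

For each sequence $J$ of distinct classes, define sources $\nu^J$ and corresponding vectors $m^J$. The only source for the empty sequence is $\mu_0$ at time 0, and
$$\nu_s^{Jk}=\Big(\sum_{t<s}m_t^J(Z_k)\Big)\mathbf 1_{Z_k}.$$
By (3), (4) and induction, $\nu^J\lesssim\rho$ and $m^J\lesssim\mu$.

Conversely, $\mu_T\le\sum_Jm_T^J$. To see this, cut a route at its first rest and at its last rest in that same class. Bound the total weight between the cuts by 1, and repeat on the remainder.

**Tracing a route.** Suppose $m_t(a_t)>0$. The recurrence $m_u=\nu_u+m_{u-1}Q_{u-1,u}$ expresses each entry as a sum of at most $2d$ terms. Follow a largest term backward until it is a source, at some time $b$. This gives a rest-free route $a_b,\dots,a_t$. With its gains $g_u$ as in Lem. 18 and $g=g_b$,
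$$m_u(a_u)\ge(2d)^{-(t-u)}g_u\,m_t(a_t),\qquad\nu_b(a_b)\ge(2d)^{-(t-b+1)}g\,m_t(a_t).$$
Of two consecutive steps in a rest-free route, one has weight at most $\eta$. Thus Lem. 18 applies, and $g_u^{1/4}\gtrsim(8d)^{t-u}$. Substitution gives
$$\beta\lesssim\max_{b\le u\le t}2^{-(t-u)}\frac{m_uP_{u,t}}{m_t(a_t)},\qquad4^{t-b}g^{3/4}\lesssim\frac{\nu_b(a_b)}{m_t(a_t)}\le g.\tag{5}$$
For an empty route, take $g=1$ and $\beta=\mathbf 1_{\{a_t\}}$.

**Claim.** *Let $x\in Z_k$, $\Phi=\nu_s^{Jk}(x)>0$ and $\mu=\mu_{s-1}E$. The moves $(P_{0,s-1}E,\,v,\,x,\,1/\Phi,\,\mu/\Phi)$ are certified.*

We induct on the length of $J$. Replace the matrices from step $s$ onward by two copies of $E$. This changes neither the hypotheses nor the move, and now (3) gives $\sum_uf_u(i)\lesssim\mu(Z_i)$ for every class. Within each class, the entries of $\mu$ are comparable. If $J$ is nonempty, let $j$ be its last element.

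*Choosing a passage.* Start with the sources $\nu=\nu^J$. If $J$ is nonempty, delete those whose value on $Z_j$ is below $\Phi/C_0$. By (4), their contribution to $\Phi$ is $\lesssim(\Phi/C_0)\sum\lambda_t$. For a large constant $C_0$, we therefore retain $\sum_{t<s}m_t(Z_k)\ge\Phi/2$.

Put $\psi_0=1$ and $\psi_u=\lambda_u+\sum_if_u(i)/\mu(Z_i)$, with $0/0=0$. Since $\sum\psi_u\lesssim1$, averaging gives $t<s$ and $a_t\in Z_k$ with
$$p:=m_t(a_t)/\Phi\ \gtrsim\ \sum_u2^{-|t-u|}\psi_u.\tag{6}$$

Let $\theta\Phi$ be a median of the source values, weighted by their contributions to $m_t(a_t)$. If $\theta$ is finite, keep only the sources of value at most $\theta\Phi$. Otherwise, keep only those of value at least $\theta\Phi$. This at most halves $p$, so (6) still holds.

Trace a route from $a_t$ and put $g'=\nu_b(a_b)/\Phi$. Then $g'$ is finite exactly when $\theta$ is, and
$$1\lesssim g'\le g,\qquad g'\gtrsim4^{t-b}p\,g^{3/4}.\tag{7}$$
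Let $W=P_{b,t}E$. Composing the route with the trail of $e$ from $a_t$ to $x$ certifies $(W,a_b,x,g,\beta E)$.

*The profile.* By (4)–(6), for every class $i\ne j$, or every class if $J$ is empty,
$$(\beta E)(Z_i)\lesssim\mu(Z_i)/\Phi.\tag{8}$$
If $J$ is empty, then $b=0$ and $p\gtrsim2^{-t}$. So $g^{3/4}\lesssim g'=1/\Phi\le g$, and the claim follows.

Now let $J$ be nonempty. On $Z_j$ we have $\mu/\Phi\gtrsim g'$, because $\nu_b\lesssim\mu_b$. If $g'$ is finite, all retained sources are at most $\theta\Phi\mathbf 1_{Z_j}$. The $\lambda$ version of (4), with (5) and (6), then also gives
$$(\beta E)(Z_i)\lesssim\theta\qquad(i\ne j).\tag{9}$$

*Changing the gain.* Let $W'$ be $W$ with every entry of its nonrecurrent rows replaced by 1. We show that $(W',a_b,x,g',\mu/\Phi)$ is certified. If $g'\ge g^{1/4}$, this follows from (8) and the bound on $Z_j$.

Otherwise, (4), (6) and (7) show that every entry of $W$ between different classes is
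$$\lesssim\sum_{b<u\le t+2}\lambda_u\lesssim2^{t-b}p\lesssim g^{-1/2}.$$
Compare this with the required bound on $g^\alpha W$ over $L$. Either $g\lesssim1$, and we conclude as before, or $L$ maps each class into itself. In the latter case, $eL\subseteq e$ and $W'\gtrsim1$ on $L$. If $g$ and $g'$ are both finite or both infinite, the same trail or ladder therefore works.

It remains to treat infinite $g$ and finite $g'$. By (9), $\beta E$ is finite outside $Z_j$, so $N\subseteq Z_j=e(a_b)$. Rule (R4) gives the trail
$$(e,\ e,\ Z_j\cup e(G),\ Z_j\cup e(F)).$$
The sets $G$ and $F$ contain only recurrent states, since $\beta E$ vanishes elsewhere. By (8), the bound on $Z_j$ and comparability within classes, this trail certifies the move.

Finally, prepend the move that the induction hypothesis gives for $J$, time $b$ and state $a_b$. Since $EW'=EW$, the composite matrix is $P_{0,b-1}EW\lesssim P_{0,s-1}E$. The gain is $1/\Phi$ and the profile is $\lesssim\mu/\Phi$. This proves the claim.

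**The entries of $P$.** Let $\gamma=P(v,w)>0$. Choose $J$ with $m_T^J(w)$ comparable to $\gamma$, and trace a route from $w$ at time $T$. By (5), the move
$$(P_{b,T},\ a_b,\ w,\ \nu_b^J(a_b)/\gamma,\ \mu_T/\gamma)$$
is certified. If $J$ is nonempty, prepend the move of the claim. This certifies $(P,v,w,1/\gamma,\mu_T/\gamma)$.

We need one more consequence of this construction:
$$\text{if }(v,w)\in[P],\text{ some derivable }R\text{ satisfies }e\cup\{(v,w)\}\subseteq R\subseteq[P].\tag{10}$$
Here $1/\gamma$ is finite, so all the gains $g'$ are finite. The final trail is thus a product of trails with $S=e$ and trails of routes of finite gain. Replace each of the latter by the (R2) trail of $[P_{b,t}]$, which is derivable and contains $e$. The conditions on $S$ and $F$ still hold by (1), and composition preserves them. Rule (R5) now gives (10).

**The pattern of $P$.** Put $\Gamma_{s,t}=e[P_{s,t}]e$ and $\Gamma=\Gamma_{0,T}$. Since nonempty factors dominate $E/2$, we have $e\subseteq\Gamma_{s,t}\subseteq\Gamma$. We prove that $[P]$ is derivable by induction on $|\Gamma|$.

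Suppose first that $\Gamma$ is not transitive. For $1\le t\le T$, let $l_t$ and $r_t$ be the minima over $\Gamma$ of $EP_{0,t-1}E$ and $EP_{t,T}E$. They cannot both be visible, because $\Gamma_{0,t-1}\Gamma_{t,T}\subseteq\Gamma$. Also $l_1=0$. Take the last $t$ with $l_t\le r_t$. Then $l_t$ is infinitesimal, and so is $r_{t+1}$ if $t<T$. Removing $X_t$, and $X_{t+1}$ if it exists, leaves factors with smaller $\Gamma$. Induction applies.

Now suppose that $\Gamma$ is transitive. Apply (10) to $EX_1\cdots X_TE$ for every pair in $\Gamma$. The product of the resulting patterns $eRe$ equals $\Gamma$, so $\Gamma$ is derivable.

We may assume that $T$ is infinite. Routes that avoid the recurrent states during the first $h$ or the last $h$ steps have total weight at most $2\eta^h$. For a large standard $h$, each visible entry of $P$ therefore has a visible contribution passing through recurrent states in both periods. Since factors dominate $E/2$, it follows that
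$$[P]\subseteq[P_{0,h}]\,\Gamma\,[P_{T-h,T}].$$
If $\Gamma_{h+1,T-h-1}=\Gamma$, the reverse inclusion also holds, and $[P]$ is derivable. Otherwise, apply induction to $P_{h+1,T-h-1}$ and restore the finitely many outer factors. ∎

### Proof of Lemma 20

Let $E$ be the idempotent, $e$ its support, and $Z_1,\dots,Z_r$ its classes. Choose $c_j\in Z_j$, and $P\in{}^*\mathcal P$ with standard part $E$.

Cut $P$ greedily into shortest blocks with $\Delta_{r+1}\le1/2$, appending any remainder to the last block. By Lem. 17, the blocks $X_1,\dots,X_T$ come from a tame set on which $\Delta_{r+1}\le1/2$. If $T$ is finite, we are done.

Otherwise, round each block to a derivable $R_t\subseteq\{X_t\ge\delta\}$, with $\delta>0$ real. No $R_t$ has $r+1$ rows with disjoint images, and hence neither does any product of them.

By Ramsey's theorem, every stretch of some fixed finite length contains a factor whose rounded product is idempotent. Fix a standard $h$, and divide $[h,T-h]$ into pieces of bounded length that each contain such a factor $e_i$. Replace each $e_i$ by $e_i^\sharp$, and let $R'$ be the resulting product. It is derivable by transfer, and so is
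$$R=[P_{0,h}]\,R'\,[P_{T-h,T}].$$

*We have $R\subseteq e$.* Call $x$ *$j$-charged* at time $t$ if $P_{0,t}(c_j,x)$ is visible. Then $P_{t,T}(x,Z_j)$ is infinitely close to 1, so $j$ is unique. At every time some state is $j$-charged, and following finitely many rounded patterns preserves charge.

Thus, at the end of its factor, $e_i$ has a $j$-charged class $Z_{i,j}$ for each $j$. It has at most $r$ classes, so these are all of them. The patterns up to and including $e_{i+1}^\sharp$ take $Z_{i,j}$ into $Z_{i+1,j}$. These classes are identified by the internal condition $P_{t,T}(\cdot,Z_j)>1/2$, so internal induction on $i$ applies.

A route witnessing $(x,y)\in R$ therefore enters some $Z_{1,j}$ and ends at a $j$-charged state. Hence $E(x,Z_j)>0$ and $y\in Z_j$, so $(x,y)\in e$.

*For suitable $h$, we have $R\supseteq e$.* Along a subsequence of standard $h\to\infty$, the standard parts of the prefix, middle and suffix converge to matrices with $M_1M_2M_3=E$. Both $M_1$ and $M_3$ have rank at most $r$. They therefore have the column space and the row space of $E$, respectively, so $EM_1=M_1$ and $M_3E=M_3$.

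For large $h$ in the subsequence, it follows that $e\supseteq R\supseteq eR''e$ for some pattern $R''$. The image of $c_j$ under $eR''e$ is a nonempty union of classes contained in $Z_j$, so it equals $Z_j$. Hence $eR''e=e$. ∎

### Proof of Lemma 21

We induct downward on $r$. The set $\mathcal P(d+1,\delta)$ is empty. Assume the result for $r+1$ and fix $\delta$.

At each position of a product in $\mathcal P(r,\delta)$, record the node, the prefix matrix and the suffix matrix. These triples lie in the compact set of triples $(p,M,M')$ with $M,M'$ stochastic and $\Delta_r(M),\Delta_r(M')\ge\delta$.

Fix such a triple. Consider factors between two positions whose triples both tend to it, and whose values of $\Delta_{r+1}$ tend to 0. Any limit point $E$ satisfies
$$ME=M,\qquad EM'=M',\qquad\operatorname{rank}E\le r.$$
So $E$ has rank $r$, has the kernel of $M$, and is the identity on its image, which is the image of $M'$. It is thus a uniquely determined idempotent, and its support is derivable by Lem. 20.

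By compactness, we can color the triples with finitely many colors and choose $\delta'>0$ so that the following holds. Each color determines a node, and the factors with $\Delta_{r+1}<\delta'$ between positions of that color, if there are any, lie within $\eta(E)$ of one such idempotent $E$.

Cut each product greedily into shortest blocks with $\Delta_{r+1}<\delta'$, followed by a remainder. By induction and Lem. 17, the blocks and remainders form tame sets.

It remains to show that the products of consecutive blocks whose interior cut points use at most $m$ colors form a tame set. For $m=0$, these are single blocks. For larger $m$, cut at all interior occurrences of one color. The pieces use at most $m-1$ interior colors, so they form a tame set. Lem. 19 applies to the portion between the first and last occurrences, and Lem. 17 restores the two outer pieces. There are finitely many colors, so $\mathcal P(r,\delta)$ is tame. ∎
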